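# Synthesizing coalition strategies with private inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study concurrent games with arbitrarily many agents, in which the vertices are public and the agents also receive private information. Each agent comes with a channel, which carries a fixed type and a fresh input at every round. A regular architecture specifies which of the first $n$ channels Agent $n$ observes. We ask whether, for every $N$, the agents can enforce an $\omega$-regular objective when they are told that they are exactly $N$, or at most $N$.

We determine the regular architectures for which these two problems are decidable. If the sets of observed channels are totally ordered by inclusion, and every agent misses only boundedly many of the channels before her, both problems are Tower-complete. For every other regular architecture they are undecidable, already for reachability on three vertices, and so is the variant in which the agents know no bound on their number. On the decidable side, we solve that variant for safety objectives only.

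## 1 Introduction

**Context.** The designer of a distributed protocol faces two difficulties. The protocol should exist for every number of participants, and each participant must act on a partial view of the inputs. Parameterized verification addresses the first difficulty and distributed synthesis the second. This paper asks when both can be handled at once.

**Parameterized verification.** Checking a property for all sizes of a system is undecidable in general [1]. Positive results often rest on a cutoff, that is, a size beyond which the answer no longer changes [10]. Parameterized synthesis is undecidable already for token rings [13].

**Distributed synthesis.** For a fixed number of agents, the frontier of decidability is well understood. Synthesis is undecidable in general, and decidable when the agents are totally ordered by what they observe [16, 17, 14, 8]. Finkbeiner and Schewe showed that the decidable architectures are exactly those without an *information fork* [11]. However, the algorithms treat the agents one at a time, at the price of one exponential each. They do not tell whether a specification is realizable for all numbers of agents.

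**Parameterized concurrent games.** Bertrand, Bouyer and Majumdar introduced arenas whose edges carry regular languages of joint actions, so that one arena describes a game for each number of agents [3]. In [4] they proposed this model as a meeting point of the two topics above. They showed that one can decide in exponential space whether a coalition of unknown size can enforce a safety objective, and asked about other objectives. Bertrand, Bouyer, Lapointe and Mascle later solved reachability on arenas with a single non-sink vertex [2].

In these works all agents observe the same thing, namely the sequence of vertices. Private information, which is the source of difficulty in distributed synthesis, is absent.

**Contribution.** We add private information to the model of [4], and keep the vertices public. Channel $m$ carries a *type*, fixed at the start of the play, and an *input*, renewed at each round. Agent $n$ observes a set $S_n\subseteq\{1,\dots,n\}$ of channels. The family $(S_n)$ is the *architecture*. We assume that it is regular, in a sense defined in Section 2.

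Consider the following variation on the last example of [4]. The type of channel $n$ tells whether Agent $n$ has a request, and at least one agent has one. At each round exactly one requester must speak, otherwise the game is lost. The game is won when the last requester speaks. If Agent $n$ observes channels $1,\dots,n$, the coalition wins by letting the $t$-th requester speak at round $t$. If each agent observes only her own channel, two agents already lose: each must speak at once when she is the only requester, so they collide when both are.

An architecture has a *fork* if two of the sets $S_n$ are incomparable. It has *bounded lag* if $n-|S_n|$ is bounded. Suppose that the agents are told their number, or an upper bound on it. Our main result is the following.

> For a regular architecture, realizability of $\omega$-regular objectives for all numbers of agents is decidable if and only if the architecture has no fork and has bounded lag.

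In the decidable case the problem is Tower-complete, and the set of winning sizes is effectively ultimately periodic. The height of the tower depends on the number of vertices, although the information hierarchy has unboundedly many levels.

For safety, knowing an upper bound does not help the agents, so our result extends the decidability theorem of [4]. For other objectives it does help. If no bound is known, our undecidability results still hold, but we do not settle the remaining architectures beyond safety.

We represent hierarchical knowledge by trees up to homomorphism, following [15, 6]. We also use the fact that additional knowledge never hurts, which underlies the unfolding of [4] and the antichains of [5]. The main new step is Proposition 7. It describes the winning trees by a recursion whose depth is the number of vertices, whatever the height of the trees. Hence a single tree automaton recognizes them.

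The undecidability of forks also needs a new argument. The classical proofs hide the state of the specification from the agents, and synthesis is decidable when the whole state is recurrently common knowledge [7]. We show that a finite amount of hidden information that never changes is enough for undecidability.

## 2 Game setting

We write $[n]$ for $\{1,\dots,n\}$, and MSO for monadic second-order logic.

**Definition 1.** An *architecture* is a family $\mathcal S=(S_n)_{n\ge1}$ with $S_n\subseteq[n]$. It is *regular* if there is $p\ge 1$ such that the truth of $m\in S_{m+d}$ does not change when $p$ is added to $m$, provided $m\ge p$, or to $d$, provided $d\ge p$.

Equivalently, the relation $m\in S_n$ is MSO-definable in $(\mathbb N,<)$. A *fork* is a pair of agents $n,n'$ such that $S_n$ and $S_{n'}$ are incomparable for inclusion. The *lag* of Agent $n$ is $n-|S_n|$.

The *prefix architecture* $S_n=[n]$ has no fork and has lag $0$. The architecture $S_n=\{n\}$ has forks. If even agents observe $[n]$ and odd agents observe nothing, there is no fork but the lag is unbounded.

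**Definition 2.** An *arena* is a tuple $\langle V,\Theta,\Gamma,\Sigma,\Delta\rangle$ where

- $V$ is a finite set of vertices;
- $\Theta$, $\Gamma$ and $\Sigma$ are finite nonempty sets of types, inputs and actions;
- $\Delta$ maps each pair of vertices to a regular language over $\Theta\times\Gamma\times\Sigma$, given by a finite automaton.

We require that for every vertex $v$, each nonempty word belongs to $\Delta(v,v')$ for some $v'$. The arena is *deterministic* if $v'$ is always unique. The arenas of [4] are those in which $\Theta$ and $\Gamma$ are singletons.

**Plays and strategies.** The environment first chooses a *size* $k\ge 1$ and types $\theta_1,\dots,\theta_k$. The play starts in a given vertex $v_0$. A round at vertex $v$ has three steps.

1. The environment chooses inputs $\gamma_1,\dots,\gamma_k$.
2. Each Agent $n\le k$ chooses an action $a_n$.
3. The environment chooses a next vertex $v'$ such that $(\theta_1,\gamma_1,a_1)\cdots(\theta_k,\gamma_k,a_k)\in\Delta(v,v')$.

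The *view* of Agent $n$ consists of the vertices visited so far, the types of the channels in $S_n$, and the past and current inputs on these channels. A *strategy* maps views to actions, and a *profile* gives a strategy to each agent.

**Objectives.** An objective is an $\omega$-regular subset of $V^\omega$, given by a deterministic parity automaton. By taking a product with the arena, we may assume that it is a parity condition on vertices. A *game* is an arena with an initial vertex and an objective. A profile *wins for* a set $I$ of sizes if all its plays with size in $I$ satisfy the objective. If such a profile exists, we say that the coalition wins for $I$.

**The coalition problems.** For a fixed architecture we consider three problems, whose input is a game.

> **Exact coalition problem.** Does the coalition win for $\{N\}$, for every $N$?
>
> **Bounded coalition problem.** Does the coalition win for $[N]$, for every $N$?
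>
> **Uniform coalition problem.** Does the coalition win for $\mathbb N_{>0}$?

The problem of [4] is the uniform one. For safety objectives it coincides with the bounded one. Indeed, the profiles form a compact space, in which those that win for $[N]$ form a decreasing sequence of closed sets.

*Remark.* Some assumption such as the visibility of vertices is needed, even without private inputs. Suppose that the agents see only the round number. Let the vertex, for size $k$, hold cell $k$ of a one-way cellular automaton, and let Agent $n$ announce cell $n$. The arena checks the last announcement against the vertex and computes the next vertex from the last two announcements. A safe profile must then announce the true computation, so safety becomes undecidable.

Our main theorem is proved in the next section.

**Theorem 3.** *Let $\mathcal S$ be a regular architecture.*

1. *If $\mathcal S$ has no fork and has bounded lag, the exact and bounded coalition problems are Tower-complete. The set of $N$ such that the coalition wins for $\{N\}$ is effectively ultimately periodic, and likewise for $[N]$. The uniform problem is decidable for safety objectives.*
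2. *Otherwise all three problems are undecidable, even for reachability objectives on deterministic arenas with three vertices.*

Here Tower is the class of problems solvable in time bounded by a tower of exponentials of elementary height. Completeness is under elementary reductions [18].

## 3 Solving the coalition problems

We first reduce the decidable case to the prefix architecture (Section 3.1), and then to a two-player game on trees (Section 3.2). We characterize the winning trees in Section 3.3 and derive the algorithm in Section 3.4. The lower bound is in Section 3.5. Sections 3.6 and 3.7 prove the second part of Theorem 3.

### 3.1 Reduction to the prefix architecture

Let $p$ be as in Definition 1. If $m\notin S_{m+d}$ for some $m,d\ge p$, then
$$m+ip\notin S_{m+d+jp}\qquad\text{for all }0\le i\le j,\tag{1}$$
so the lag is unbounded. If there are no such $m$ and $d$, the lag is less than $2p$. Hence bounded lag is equivalent to
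$$m\in S_{m+d}\qquad\text{for all }m,d\ge p.\tag{2}$$

Some channels may be observed by nobody, so we extend the model slightly. An arena *with a secret* has one transition function $\Delta_\lambda$ for each $\lambda$ in a finite nonempty set $\Lambda$. The environment chooses $\lambda$ at the start, and no agent sees it.

**Lemma 4.** *Let $\mathcal S$ be regular, without fork and of bounded lag. There is a constant $E$ with the following property. From a game over $\mathcal S$, one can compute a game with a secret over the prefix architecture such that, for all $I$, the coalition wins the first for $I$ if and only if it wins the second for $\{k+E\mid k\in I\}$. In the second game, all plays of size at most $E$ are winning.*

*Proof.* By (2), the channels observed by nobody form a set $U\subseteq[p-1]$. For channels outside $U$, write $m\prec m'$ if some agent observes $m$ and not $m'$, or if they have the same observers and $m<m'$. Since there is no fork, the sets of observers are nested. So $\prec$ is a linear order, and each $S_n$ is an initial segment of it. In particular each $m\notin U$ has a finite rank $\mathrm{rk}(m)\ge1$, and
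$$\mathrm{rk}(m)-m=|\{m'>m: m'\prec m\}|-|\{m'<m: m'\not\prec m\}|,$$
where the last set includes the smaller channels of $U$.

If $p\le m'<m-p$, then Agent $m-1$ observes $m'$ and not $m$, so $m'\prec m$. Both cardinalities above are therefore bounded. They count MSO-definable sets, so $\mathrm{rk}(m)-m$ is a bounded, ultimately periodic function of $m$. The same holds for the lag. Choose $E\ge1$ such that $\mathrm{rk}(m)+1\le m+E$ for all $m\notin U$.

The new game is organized as follows.

- New channel $\mathrm{rk}(m)+1$ stands for old channel $m$. New channel $1$ is ignored.
- New Agent $|S_n|+1$ announces the action of old Agent $n$. New actions are tuples indexed by the possible lags, and she uses component $n-|S_n|$.
- The types on $U$ form the secret. The inputs on $U$ are quantified existentially in the edge languages.

On a word of length $k+E$, the new arena extracts the data of the old channels and agents in $[k]$, ignores the rest, and applies $\Delta$. All displacements are bounded and ultimately periodic, so the new edge languages are effectively regular. Words of length at most $E$ lead to a winning sink.

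New Agent $|S_n|+1$ observes the channels that stand for $S_n$, and channel $1$. An old profile thus gives a new one that ignores channel $1$. A new profile gives an old one by fixing the values on channel $1$. Both translations preserve winning. ∎

Until the end of Section 3.4 we fix a game with a secret over the prefix architecture.

### 3.2 The game on knowledge trees

A *knowledge tree* is a finite rooted unordered tree in which each non-root node $x$ has a type in $\Theta$ and a set of *marks* $M(x)\subseteq\Lambda$. A node at depth $n$ represents a possible view of Agent $n$. The mark $\lambda$ on it means that this view is still possible together with size $n$ and secret $\lambda$.

A *morphism* $f:L\to K$ is a map on nodes that preserves the root, the parent relation and the types, and satisfies $M(x)\subseteq M(f(x))$. We write $L\le K$ if there is one. Two trees are *equivalent* if each is below the other.

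The tree $K\otimes\Gamma$ has as nodes the pairs $(x,\gamma)$, where $x$ is a node of $K$ and $\gamma\in\Gamma^{\mathrm{depth}(x)}$. The parent of $(x,\gamma c)$ is $(y,\gamma)$, where $y$ is the parent of $x$. The node $(x,\gamma c)$ has the type of $x$, and its *input* is $c$.

A *move* on $K$ is a labeling $a$ of the non-root nodes of $K\otimes\Gamma$ by actions. Let $w_a(x,\gamma)$ be the word of types, inputs and actions along the branch leading to $(x,\gamma)$. For vertices $v,v'$, the *successor* $K[a,v,v']$ is the tree $K\otimes\Gamma$ in which $(x,\gamma)$ has the marks
$$\{\lambda\in M(x)\mid w_a(x,\gamma)\in\Delta_\lambda(v,v')\}.$$
The vertex $v'$ is *available* if this tree has at least one mark. The projection $\pi:(x,\gamma)\mapsto x$ is a morphism, so
$$K[a,v,v']\le K.\tag{3}$$

The *knowledge game* is played by Eve and Adam. In position $(v,K)$, Eve chooses a move $a$, Adam chooses an available $v'$, and the game continues from $(v',K[a,v,v'])$. Eve wins if Adam is stuck, or if the sequence of vertices satisfies the parity condition. In particular she wins whenever the tree has no mark.

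For a finite set $I$ with maximum $N$, let $T_I$ be the tree of words over $\Theta$ of length at most $N$. The type of a node is its last letter. Nodes whose depth is in $I$ carry all marks, and the others carry none.

**Lemma 5.** *The coalition wins for $I$ if and only if Eve wins from $(v_0,T_I)$.*

*Proof.* After $t$ rounds, a node at depth $n$ consists of $n$ types and $t$ input words of length $n$. The nodes at depth $n$ that Eve labels in the next round are thus exactly the private parts of the views of Agent $n$. Her strategy can be seen as a function of the sequence of vertices, since this sequence determines her earlier moves. Strategies of Eve are therefore the same objects as profiles for the first $N$ agents.

Fix one. By induction on $t$, a node at depth $k$ has the mark $\lambda$ if and only if $k\in I$ and the current sequence of vertices can occur with size $k$, secret $\lambda$, and the types and inputs of that node. Hence each play with size in $I$ gives an infinite play of the knowledge game with the same vertices.

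Conversely, take an infinite play of the knowledge game. At each round, the set of pairs formed by a node and one of its marks is finite and nonempty. Each pair projects to a pair of the previous round. König's lemma gives a size in $I$, a secret, types and an infinite sequence of inputs that produce the same vertices. ∎

A vertex $v'$ is *stationary* for the move $a$ at $(v,K)$ if there is a morphism $s:K\to K[a,v,v']$ with $\pi\circ s=\mathrm{id}$. This means that one can choose an input at each non-root node of $K$ so that no mark is lost. A tree is a *core* if no equivalent tree has fewer nodes.

**Lemma 6.**

1. *If $L\le K$ and Eve wins from $(v,K)$, then she wins from $(v,L)$.*
2. *There is no infinite strictly decreasing sequence of knowledge trees.*
3. *If $K$ is a core and $v'$ is not stationary for $a$ at $(v,K)$, then $K[a,v,v']$ is strictly below $K$.*

*Proof.* (1) Let $f:L\to K$ be a morphism. The *pullback* of a move $a$ on $K$ is the move $b$ on $L$ defined by $b(x,\gamma)=a(f(x),\gamma)$. The map $(x,\gamma)\mapsto(f(x),\gamma)$ is a morphism from $L[b,v,v']$ to $K[a,v,v']$. In particular, a vertex available for $b$ is available for $a$. Eve can thus pull back her winning strategy round after round.

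(2) If $L\le K$, the height of $L$ is at most that of $K$. There are finitely many equivalence classes of each height. This follows by induction, because the class of a subtree is determined by the label of its root and the set of classes of its immediate subtrees.

(3) By (3), it suffices to rule out a morphism $f:K\to K[a,v,v']$. Given one, put $e=\pi\circ f$. The image of $e$, with the marks it has in $K$, is a tree equivalent to $K$. As $K$ is a core, $e$ is onto. It is therefore a permutation, and $e^r=\mathrm{id}$ for some $r\ge1$. Then $s=f\circ e^{r-1}$ shows that $v'$ is stationary. ∎

### 3.3 A local characterization of the winning trees

The number of times the knowledge can strictly decrease grows with the number of agents, so an induction on knowledge does not give a description valid for all sizes. We use instead an induction on the set of vertices known to be winning. For $Y\subseteq V$, let
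$$W_Y=\{K\mid\text{Eve wins from }(v,K)\text{ for all }v\in Y\}.$$
By Lemma 6(1), this set is downward closed.

Let $v\in Y$. A move $a$ at $(v,L)$ is *$Y$-admissible* if
$$L[a,v,v']\in W_{Y\cup\{v'\}}\qquad\text{for all }v'\notin Y.$$
Its *residue* is the set of vertices of $Y$ that are available and stationary.

The *local game* of $Y$ and $L$ is a finite parity game on $Y$, in which the tree never changes. At $v$, Eve chooses the residue of a $Y$-admissible move at $(v,L)$, and Adam chooses the next vertex in that residue. A player who cannot choose loses. We call $L$ *$Y$-good* if Eve wins the local game from every vertex of $Y$. This notion refers only to sets $W_{Y'}$ with $Y'\supsetneq Y$.

**Proposition 7.** *A tree $K$ belongs to $W_Y$ if and only if every $L\le K$ is $Y$-good.*

*Proof.* Assume $K\in W_Y$, and let $L\le K$ and $v\in Y$. Then $L\in W_Y$, so Eve has a winning strategy from $(v,L)$. To play the local game from $v$, she maintains a play of this strategy with the same vertices, whose current position $(u,L')$ satisfies $L\le L'$.

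Let $b$ be the move prescribed at $(u,L')$, and let $a$ be its pullback to $L$. For every $u'$, the position $(u',L'[b,u,u'])$ is winning, because it is reached by a winning strategy or has no mark. Hence $(u',L[a,u,u'])$ is winning. The tree $L[a,u,u']$ also belongs to $W_Y$, by (3). So $a$ is $Y$-admissible, and Eve plays its residue.

If Adam answers $u'$, then $u'$ is available for $b$, and
$$L\le L[a,u,u']\le L'[b,u,u'].$$
The invariant is preserved. An infinite play of the local game thus has the same vertices as a winning play, and $L$ is $Y$-good.

Conversely, assume that every tree below $K$ is $Y$-good and that $K\notin W_Y$. By Lemma 6(2), there is a minimal $L\le K$ outside $W_Y$. We may take $L$ to be a core. We show that Eve wins from $(v,L)$ for every $v\in Y$, which is a contradiction.

She follows a winning strategy of the local game of $Y$ and $L$. By (3), her actual position $(u,L')$ always satisfies $L'\le L$. She takes a $Y$-admissible move $a$ at $(u,L)$ with the prescribed residue, and plays its pullback to $L'$. Adam's answer $u'$ is available for $a$, and the new tree is below $L[a,u,u']$. There are three cases.

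- If $u'\notin Y$, the new position is winning by admissibility.
- If $u'\in Y$ is not stationary for $a$, then $L[a,u,u']$ is strictly below $L$ by Lemma 6(3). It belongs to $W_Y$ by minimality, so the new position is winning.
- Otherwise $u'$ is in the residue of $a$, and the local play continues.

In the first two cases Eve switches to a winning strategy, which suffices because parity conditions ignore finite prefixes. If the third case occurs forever, her local strategy ensures the parity condition. ∎

### 3.4 Existence of winning profiles for all sizes

A *threshold automaton* assigns states to the nodes of a finite unordered labeled tree, from the leaves up. The state of a node is a function of its label and of the number of its children in each state, counted up to a fixed threshold. Acceptance depends on the state of the root. We use the standard fact that these automata recognize exactly the MSO-definable classes of such trees, with effective translations (see [9]). We call these classes *regular*.

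**Lemma 8.** *If $\mathcal P$ is a regular class of knowledge trees, then $\{K\mid\exists L\le K,\ L\in\mathcal P\}$ is effectively regular.*

*Proof.* Fix an automaton for $\mathcal P$. For a node $x$ of $K$, let $R(x)$ be the set of states reached on trees that have a morphism to the subtree at $x$. The root of such a tree has the type of $x$ and any subset of its marks. Its children can have any finite multiset of states from the union of the sets $R(y)$, for $y$ a child of $x$. So $R(x)$ is computable from this union and the label of $x$. The new automaton computes $R$, and accepts if its value at the root contains an accepting state. ∎

**Lemma 9.** *Assume that $W_{Y\cup\{v'\}}$ is effectively regular for each $v'\notin Y$. For $v\in Y$ and $Z\subseteq Y$, the class of trees $L$ such that some $Y$-admissible move at $(v,L)$ has residue $Z$ is effectively regular.*

*Proof.* Label each non-root node $(x,\gamma)$ of $L\otimes\Gamma$ by its type, its input and the marks of $x$. For each node $(y,\gamma)$ and each child $x$ of $y$, insert an auxiliary node between $(y,\gamma)$ and the group of children $\{(x,\gamma c)\mid c\in\Gamma\}$. Call the resulting tree $\widehat L$.

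The property is MSO-definable on $\widehat L$, for the following reasons.

- A move is a labeling of the ordinary nodes, and can be quantified.
- Given a move, the marks of each successor are defined by running the edge automata along branches. Availability is thus definable, and so is admissibility, by the hypothesis.
- A vertex is stationary if and only if no mark is lost on some set of nodes that contains the root, all children of each of its ordinary nodes, and exactly one child of each of its auxiliary nodes.

Take an automaton for this property of $\widehat L$. For a non-root node $x$ of $L$, all auxiliary nodes placed directly above copies of $x$ have isomorphic subtrees. Let $q(x)$ be their common state. The state of $(x,\gamma c)$ depends only on $c$, the label of $x$, and the threshold counts of the states $q(x')$ over the children $x'$ of $x$. So $q(x)$ is determined by that label and those counts. The state of the root is obtained in the same way. This defines a threshold automaton on $L$. ∎

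**Proposition 10.** *Every set $W_Y$ is effectively regular.*

*Proof.* We use downward induction on $Y$. For $Y=V$ the hypothesis of Lemma 9 is vacuous. The local game of $Y$ and $L$ is determined by which classes of Lemma 9 contain $L$. There are finitely many possible local games, and each can be solved. The $Y$-good trees thus form a computable Boolean combination of regular classes. By Proposition 7, the complement of $W_Y$ is obtained by applying Lemma 8 to the trees that are not $Y$-good. ∎

*Proof of the upper bounds in Theorem 3(1).* Apply Lemma 4, and compute an automaton for $W_{\{v_0\}}$.

In the trees $T_{\{N\}}$, a proper subtree depends only on its height $h$ and on the type $\theta$ of its root. Let $q_h(\theta)$ be its state. The tuple $q_{h+1}$ is a fixed computable function of the tuple $q_h$, so the sequence $(q_h)$ is effectively ultimately periodic. Whether $T_{\{N\}}$ is accepted depends only on $q_{N-1}$. The same argument applies to the trees $T_{[N]}$.

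By Lemmas 4 and 5, both sets in the statement are effectively ultimately periodic. This decides the exact and bounded problems, and therefore the uniform problem for safety.

Each level of the induction in Proposition 10 has elementary cost, since the formulas of Lemma 9 have a bounded number of quantifier alternations. There are at most $|V|$ levels. The running time is thus bounded by a tower of exponentials of height $O(|V|)$. ∎

**Synthesizing a winning profile.** If the coalition wins for a finite set $I$, one can compute a winning profile with finite memory. Choose one tree in each equivalence class of height at most $\max I$, and replace the initial tree and every successor by its representative. This gives a finite parity game, which Eve wins by pulling back her strategy. Compute a positional winning strategy in it. Each agent stores the current representative and her own node in it. She updates this node using her inputs and a fixed morphism from the successor to its representative.

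### 3.5 Tower lower bound

In all the remaining reductions the objective is to reach a sink $\top$, and $\bot$ is another sink.

**Proposition 11.** *For every architecture, the exact and bounded coalition problems are Tower-hard.*

*Proof.* Deciding whether an MSO sentence holds in all orders $([n],<)$, $n\ge1$, is Tower-hard [19, 18]. After an elementary translation, the sentence has the form $\varphi=Q_1X_1\cdots Q_rX_r\,\psi$, where $\psi$ is given by a finite automaton over $\{0,1\}^r$. We identify sets with their characteristic functions. As in the reduction from QBF in [4], valuations are stored in what is known about the size.

We start with the bounded problem, and take $\Theta$ and $\Gamma$ to be singletons. Cut the positive integers into blocks of length $2r+1$. Name the sizes in block $i$ by $(i,j,b)$, for $j\in[r]$ and $b\in\{0,1\}$, and by $(i,*)$.

Only the first agent of each block matters. The one of block $i$ announces a vector $a_i\in\{0,1\}^r$ and may raise a flag. Agent $1$ may also say *done*. Let $q$ be the least flagged block, or $\infty$ if there is none. For a size $k$ in block $i$, the transitions are as follows.

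- At $v_0$: if $q<i$, go to $\bot$. If $q=i$, go to $v_1$. If $q>i$, the play may stay in $v_0$, and it may also go to $v_1$ unless $k=(i,*)$.
- At $v_j$, for $Q_j=\exists$: go to $\top$ if $k=(i,j,a_i(j))$, and to $v_{j+1}$ otherwise.
- At $v_j$, for $Q_j=\forall$: on *done*, go to $v_{j+1}$. Otherwise, for each $b\in\{0,1\}$, the play may go to a vertex $v_j^b$ unless $k=(q,j,b)$. From $v_j^b$ it returns to $v_j$.
- At $v_{r+1}$: go to $\bot$ if $k=(i,j,a_i(j))$ for some $j$, or if $k=(i,*)$ and $a_1\cdots a_i$ violates $\psi$. Otherwise go to $\top$.

These are regular conditions on the first $k$ actions.

Assume that $\varphi$ holds in every $[n]$. Given a bound $N$, the coalition flags the block of $N$, then the previous block, and so on. The play enters $v_1$ while some block $n\ge i$ is flagged. All agents know $n$, and if $k=(i,*)$ then $i=n$.

The coalition now follows a winning strategy in the evaluation game of $\varphi$ on $[n]$. It announces each existential set. For a universal set, it flags $q=1,\dots,n$ in turn, sets $X_j(q)=b$ on seeing $v_j^b$, and then says *done*. If the play reaches $v_{r+1}$, then $k$ is not of the form $(i,j,X_j(i))$. Announcing $X_1,\dots,X_r$ therefore leads to $\top$.

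Assume now that $\varphi$ fails in $[n]$, and fix a profile. We show that it does not win for $[n(2r+1)]$. At $v_0$, the environment stays as long as $q>n$. If $q<n$, the size $(n,*)$ loses. If $q=n$, the environment moves to $v_1$.

It then follows a strategy that falsifies $\varphi$ on $[n]$. It reads each existential set from the announcements. It chooses each universal set $X_j$ on first entering $v_j$, and answers a flag $q\le n$ by $X_j(q)$, and any other flag arbitrarily. The history remains possible for $(n,*)$ and for all sizes $(i,j,1-X_j(i))$ with $i\le n$. If it never reaches $v_{r+1}$, the size $(n,*)$ loses. At $v_{r+1}$, announcing the true sets loses for $(n,*)$, and a wrong value for $X_j(i)$ loses for $(i,j,1-X_j(i))$.

For the exact problem, take $\Theta=\{0,1\}$. Run the game above on the longest prefix of agents whose channels all have type $0$, and go to $\top$ if this prefix is empty. These agents observe only zeros. So the new game is won for $\{N\}$ if and only if the old one is won for $[N]$. ∎

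### 3.6 Undecidability with a fork

We use a fork to force an agent to *quote*: each letter she outputs must be the input she received at some round chosen in advance. Quotations then serve as pointers to rounds, with which the agent must write a derivation. The test is in the spirit of dictatorship tests in two-prover games. It rests on a classical ultrafilter argument (compare [12]).

**Lemma 12.** *Let $|\Gamma|\ge3$ and $t\ge1$. Let $f:\Gamma^t\to\Gamma$ satisfy $f(g\circ u)=g(f(u))$ for all $u\in\Gamma^t$ and all $g:\Gamma\to\Gamma$. Then there is $i\in[t]$ such that $f(u)=u_i$ for all $u$.*

*Proof.* Fix distinct letters $c_0,c_1$. Let $\mathcal U$ be the family of sets $P\subseteq[t]$ such that $f$ takes the value $c_1$ on the word equal to $c_1$ on $P$ and to $c_0$ elsewhere. Taking for $g$ the map that sends $c$ to $c_1$ and all other letters to $c_0$, we get
$$f(u)=c\iff u^{-1}(c)\in\mathcal U.$$
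For a constant word, at least two letters have an empty preimage, so $\emptyset\notin\mathcal U$. It follows that in every partition of $[t]$ into three possibly empty parts, exactly one part is in $\mathcal U$.

Let $P$ be minimal in $\mathcal U$. Its complement is not in $\mathcal U$. If $P$ could be split into two nonempty parts, one of them would be in $\mathcal U$. Thus $P=\{i\}$. No set disjoint from $\{i\}$ is in $\mathcal U$, so $i\in u^{-1}(f(u))$ for all $u$. ∎

**Proposition 13.** *If $\mathcal S$ has a fork, the three coalition problems are undecidable for reachability on deterministic arenas with three vertices.*

*Proof.* We reduce from the halting problem of two-counter machines started with empty counters.

*Derivations.* We use the binary symbols $\mathsf{Zero}$, $\mathsf{Num}$, $\mathsf{Succ}$, and $C_s$ for each state $s$ of the machine. The variables are $x,y,z,\mathsf{new}$. With $s_0$ the initial state, two rules create numbers:
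$$\Rightarrow\ \mathsf{Zero}(\mathsf{new},\mathsf{new}),\ \mathsf{Num}(\mathsf{new},\mathsf{new}),\ C_{s_0}(\mathsf{new},\mathsf{new}),$$
$$\mathsf{Num}(x,x)\ \Rightarrow\ \mathsf{Succ}(x,\mathsf{new}),\ \mathsf{Num}(\mathsf{new},\mathsf{new}).$$
An increment, a decrement or a successful zero test of the first counter, from $s$ to $s'$, gives respectively
$$C_s(x,y),\ \mathsf{Succ}(x,z)\Rightarrow C_{s'}(z,y),$$
$$C_s(x,y),\ \mathsf{Succ}(z,x)\Rightarrow C_{s'}(z,y),$$
$$C_s(x,y),\ \mathsf{Zero}(x,x)\Rightarrow C_{s'}(x,y).$$
The second counter is treated symmetrically. Finally, the rule *stop* has the premise $C_{\mathrm{halt}}(x,y)$ and no conclusion.

A *derivation* is a finite sequence whose $t$-th step is a rule $\rho_t$ with a valuation $\nu_t$ of the variables in $[t]$. We require that $\nu_t(\mathsf{new})=t$, and that each instantiated premise is an instantiated conclusion of an earlier step.

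Some derivation ends with *stop* if and only if the machine halts. If it halts, build a long enough $\mathsf{Succ}$-chain and follow the run. Conversely, give step $t$ the value $0$ if it uses the first rule, and one plus the value of $\nu_t(x)$ if it uses the second. By induction, every derived fact $C_s(i,j)$ describes a reachable configuration, whose counters are the values of $i$ and $j$.

*The arena.* Let Alice and Bob be two agents that form a fork. Choose a channel that Alice observes and Bob does not, and one that Bob observes and Alice does not. We speak of their respective types and inputs.

Let $\Gamma$ be the set of subsets of $\{1,2\}$. Alice's type is a bit $\alpha$. Bob's type is a map $g:\Gamma\to\Gamma$ or a relation symbol. An action is a pair $(\rho,e)$, where $\rho$ is a rule and $e$ maps variables to $\Gamma$. We write $g\cdot(\rho,e)=(\rho,g\circ e)$, and we set $g^0=\mathrm{id}$ and $g^1=g$.

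The vertices are $v_0,\top,\bot$. The play goes to $\top$ if Alice or Bob is absent, if their types are not of the above form, or if another channel differs from a fixed default type and input. Otherwise, let $\gamma_A,\gamma_B$ be their inputs and $a_A=(\rho,e)$, $a_B$ their actions. The first applicable line below is used.

If Bob's type is a map $g$ (a *test*):

1. if $\gamma_B\neq g^\alpha(\gamma_A)$, go to $\top$;
2. if $a_B\ne g^\alpha\cdot a_A$ or $e(\mathsf{new})\ne\gamma_A$, go to $\bot$;
3. if $\rho$ is *stop*, go to $\top$;
4. stay in $v_0$.

If Bob's type is a symbol $R$, call an atom *hit* if it has the form $R(\xi,\xi')$ with $1\in e(\xi)$ and $2\in e(\xi')$. Then:

1. if a premise of $\rho$ is hit, go to $\bot$;
2. if a conclusion of $\rho$ is hit, or $\rho$ is *stop*, go to $\top$;
3. stay in $v_0$.

*From a derivation to a profile.* Take a derivation that ends with *stop*. At round $t$, Alice and Bob both announce $\rho_t$. Each of them maps every variable $\xi$ to the input that he or she received at round $\nu_t(\xi)$.

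In a test that is still in $v_0$, all earlier inputs were related by $g^\alpha$, so line 2 is never used. With a symbol $R$, a premise that is hit was already hit as a conclusion at an earlier round, so the play has already reached $\top$. The profile therefore avoids $\bot$, and it reaches $\top$ by the last step, for every size.

*From a profile to a derivation.* Take a profile that wins for some size at which Alice and Bob are present. Keep the other channels at their defaults. Call a test play *legal* if its inputs always satisfy $\gamma_B=g^\alpha(\gamma_A)$.

Suppose that all legal test plays are in $v_0$ at the start of round $t$. Let $A_\alpha,B_g:\Gamma^t\to\Sigma$ give the actions of Alice and Bob at that round, as functions of their inputs. Since $\bot$ is avoided,
$$B_g(g^\alpha\circ u)=g^\alpha\cdot A_\alpha(u)\qquad\text{for all }\alpha,g,u.$$
The case $\alpha=0$ gives $B_g=A_0$ for all $g$. The case $\alpha=1$, $g=\mathrm{id}$ gives $A_1=A_0$. All these functions are thus one function $F$, and $F(g\circ u)=g\cdot F(u)$.

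Taking $g$ constant shows that the announced rule $\rho_t$ does not depend on $u$. By Lemma 12, the letter announced for a variable $\xi$ is $u_{\nu_t(\xi)}$ for some $\nu_t(\xi)\in[t]$. Line 2 gives $\nu_t(\mathsf{new})=t$. Hence either $\rho_t$ is *stop*, or all legal test plays remain in $v_0$. As the profile wins, we obtain a finite sequence $(\rho_t,\nu_t)$ that ends with *stop*.

It remains to check the premises. Suppose that step $t$ has an instantiated premise $R(i,j)$ that is not a conclusion of an earlier step. Let Bob's type be $R$. Let Alice's input contain $1$ only at round $i$, and $2$ only at round $j$. She does not observe Bob's type, so she acts as in a test. An atom is then hit exactly when its instance is $R(i,j)$. No conclusion is hit before round $t$, and a premise is hit at round $t$. The play reaches $\bot$, a contradiction.

So the sequence is a derivation. Each of the three problems has a positive answer if and only if the machine halts. ∎

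### 3.7 Undecidability with unbounded lag

With unbounded lag, two positions can be hidden from infinitely many agents. We use them as counters.

**Proposition 14.** *If $\mathcal S$ is regular and has unbounded lag, the three coalition problems are undecidable for reachability on deterministic arenas with three vertices.*

*Proof.* Since (2) fails, there are $m,d\ge p$ with $m\notin S_{m+d}$. Let $P>d$ be a multiple of $p$. For $i\ge0$, set $m_i=m+iP$ and $n_i=m+d+iP$. No Agent $n_j$ observes any channel $m_i$. For $i\le j$ this follows from (1), and for $i>j$ we have $m_i>n_j$.

Take a deterministic two-counter machine with set of states $Q$ and initial configuration $\kappa_0$. Types are pairs in $(Q\cup\{-\})\times\{0,1\}$. Actions are such pairs or *stop*, and $\Gamma$ is a singleton. A size $k$ and a word of types form a *code* of the configuration $(s,i,j)$ if

- the first component is $s$ on channel $m_i$ and $-$ elsewhere;
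- the second component is $1$ on channel $m_j$ and $0$ elsewhere;
- $k\ge n_{\max(i,j)+1}$.

The agents *select* $(s,i,j)$ if the action of Agent $n_i$ has first component $s$ and that of Agent $n_j$ has second component $1$.

The vertices are $v_0,\top,\bot$. Anything that is not a code leads to $\top$. On a code of $\kappa$, the first applicable line is used:

1. if Agent $n_0$ plays *stop*, go to $\bot$ if $\kappa=\kappa_0$, and to $\top$ otherwise;
2. if a configuration with successor $\kappa$ is selected, go to $\bot$;
3. if $\kappa$ is selected, go to $\top$;
4. stay in $v_0$.

One step changes each counter by at most one. These conditions therefore involve only Agent $n_0$ and agents that are present and lie within bounded distance of the channels $m_i$ and $m_j$. They are regular. On codes, the agents $n_j$ observe only the type $(-,0)$, so their actions in $v_0$ depend only on the round.

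We claim that the coalition wins for $I$ if and only if the run $\kappa_0\kappa_1\cdots$ halts or reaches a configuration that has no code with size in $I$.

Assume that it does. Let $\kappa_0,\dots,\kappa_\ell$ be the longest prefix of the run, possibly empty, in which all configurations have such a code. The agents select $\kappa_\ell,\dots,\kappa_0$, exactly one per round, and then play *stop*. When $\kappa_h$ is selected, its successor does not exist, or has no code with size in $I$, or has had all its codes sent to $\top$. So line 2 is never used, and the codes of $\kappa_h$ reach $\top$. Finally, *stop* sends all remaining codes to $\top$.

Assume instead that the run is infinite and that every $\kappa_h$ has a code with size in $I$. Given a winning profile, consider the first round at which one of these codes leaves $v_0$. It goes to $\top$. If line 1 is used, a code of $\kappa_0$ goes to $\bot$ at that round. If line 3 is used for $\kappa_h$, a code of $\kappa_{h+1}$ goes to $\bot$. Both cases contradict winning, which proves the claim.

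For $I=\mathbb N_{>0}$ every configuration has a code. The uniform problem thus has a positive answer if and only if the machine halts.

For $I=\{N\}$ or $I=[N]$, the coded configurations form a finite set, and these sets exhaust all configurations as $N$ grows. The exact and bounded problems thus have a positive answer if and only if the run halts or visits infinitely many configurations. This is undecidable too. Indeed, let the machine simulate a Turing machine that counts its own steps, and enter a loop when that machine halts. The run is then infinite, and it visits infinitely many configurations exactly when the Turing machine does not halt. ∎

Propositions 11, 13 and 14, together with Section 3.4, prove Theorem 3.

## 4 Future work

The main question that we leave open is the uniform problem with private inputs for the prefix architecture, beyond safety. By Lemma 4, a solution for games with a secret would cover all regular architectures not excluded by Theorem 3(2).

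This problem differs from the bounded one. At vertex $v_0$ of Section 3.5, the coalition can force a visit to $v_1$ by counting down from any given bound, and it cannot do so without one. Our proof does not apply as it stands, because Lemma 6(2) fails for knowledge trees of infinite height.

It would also be useful to find classes of arenas with elementary complexity, and to study agents that can send private messages to one another.
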